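# Sharp entropy bounds for the Tikhonov-type regularization of pseudomonotone equilibrium problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We regularize a pseudomonotone equilibrium problem in a Hilbert space by a $\beta$-strongly monotone bifunction. Both bifunctions are norm upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. Suppose that the slopes of the regularizer are bounded on compact sets, which is automatic in the unconstrained case. We show that, for a solvable problem, the set of all regularized solutions contains at most $\exp\big((\pi/\sqrt2+o(1))M/(\beta\varepsilon)\big)$ points at mutual distances at least $\varepsilon$, where $M$ bounds the slopes on this set. The constant $\pi/\sqrt2$ is optimal. This strengthens the known equivalence between solvability and boundedness of a regularized sequence. For regularizers generated by an operator with a prescribed non-Lipschitz modulus of continuity, we determine the worst-case entropy up to absolute constants.

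*Keywords:* Equilibrium problem; Tikhonov-type regularization; Metric entropy; Strong convergence

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. A *bifunction* is a real function on $C\times C$ that vanishes on the diagonal. The equilibrium problem for a bifunction $f$ is

$$EP(f,C):\qquad\text{find }x^*\in C\text{ with }f(x^*,y)\ge0\text{ for all }y\in C,$$

and $S(f,C)$ stands for its solution set. This model goes back to Fan [9] and to Blum and Oettli [5]. It covers convex minimization, variational inequalities and Nash equilibria.

Tikhonov-type regularization replaces $f$ by $f_\lambda=f+\lambda g$, where $\lambda>0$ and $g$ is strongly monotone with modulus $\beta$. We collect all the regularized solutions in the set

$$\Gamma=\bigcup_{\lambda>0}S(f_\lambda,C).$$

Oliveira, Santos and Silva [16, Theorems 3.3 and 3.5] proved that a sequence $x^k\in S(f_{\lambda_k},C)$ with $\lambda_k\to0$ is bounded if and only if $S(f,C)\neq\emptyset$. They assume weak upper semicontinuity in the first variable and the growth condition

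$$\limsup_{\|y\|\to\infty}\frac{|g(x,y)|}{\|y-x\|}<\infty\qquad\text{for all }x\in C.\tag{1.1}$$

For pseudomonotone $f$ they add a coercivity condition, which already implies solvability.

Convergence of regularized solutions of pseudomonotone problems is studied in [14] in finite dimension and in [8] in Hilbert spaces. Weaker semicontinuity assumptions are considered in [1], and vector problems in [3]. To our knowledge, these works do not estimate how compact $\Gamma$ is.

The closest quantitative results that we know concern Galerkin solutions on nested subspaces. They are the quasi-orthogonality estimates of Feischl [10], Gantumur [12], and Feischl and Niederkofler [11]. These estimates are of power type and require a bounded linear or Lipschitz operator. The regularizers admitted in [16] satisfy no such requirement.

In this work we describe what happens for these general regularizers. We first prove the equivalence of [16], with strong convergence, under norm upper semicontinuity and without (1.1) or coercivity. That step is close to the literature above. Our main contribution concerns the largest number $P(\Gamma,\varepsilon)$ of points of $\Gamma$ at mutual distances at least $\varepsilon$.

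- If the slopes of $g$ are bounded on compact sets, the equivalent conditions also amount to $\log P(\Gamma,\varepsilon)=O(1/\varepsilon)$. More precisely, with $M$ the supremum of the slopes on $\Gamma$,
$$\limsup_{\varepsilon\to0}\ \varepsilon\log P(\Gamma,\varepsilon)\le\frac{\pi}{\sqrt2}\,\frac M\beta .$$
The hypothesis on the slopes always holds when $C=\mathcal H$. The constant cannot be lowered, even for unconstrained convex minimization under all the hypotheses of [16].

- Suppose that $g$ is generated by $\beta I+V$, where $V$ is monotone with a modulus $\omega$ such that $\omega(r)/r\to\infty$ as $r\to0$. Then the worst-case order of $\log P(\Gamma,\varepsilon)$ for solvable problems is $\beta^{-1}\int_\varepsilon^1\omega(r)r^{-2}\,dr$.

Section 2 contains definitions and two lemmas on finite configurations. Section 3 proves the main results and their sharpness.

## 2. Preliminaries

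**Definition 2.1.** A bifunction $\psi$ is

(i) *strongly monotone with modulus* $\beta>0$ if $\psi(x,y)+\psi(y,x)\le-\beta\|x-y\|^2$ for all $x,y\in C$;

(ii) *monotone* if this inequality holds with $\beta=0$;

(iii) *pseudomonotone* if $\psi(x,y)\ge0$ implies $\psi(y,x)\le0$.

**Definition 2.2.** For $A\subset\mathcal H$, the *packing number* $P(A,\varepsilon)$ is the supremum of the cardinalities of the finite subsets of $A$ whose distinct points are at distance at least $\varepsilon$. Its logarithm is the *entropy* of $A$. The *upper box dimension* of $A$ is $\limsup_{\varepsilon\to0}\log P(A,\varepsilon)/\log(1/\varepsilon)$.

**Definition 2.3.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(r)/r$ is nonincreasing. We put
$$I_\omega(\varepsilon)=\int_\varepsilon^1\frac{\omega(r)}{r^2}\,dr .$$

**Remark 2.1.** We use the following classical facts.

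(a) If $C$ is compact, $\psi(\cdot,y)$ is upper semicontinuous for each $y$, and $\psi(x,\cdot)$ is convex for each $x$, then $S(\psi,C)\ne\emptyset$ [9].

(b) (KKM lemma; see [9].) Let $F_1,\dots,F_n$ be closed subsets of $\operatorname{conv}\{a_1,\dots,a_n\}$. If $\operatorname{conv}\{a_j:j\in I\}\subset\bigcup_{j\in I}F_j$ for every index set $I$, then $\bigcap_jF_j\neq\emptyset$.

(c) A monotone operator on $\mathcal H$ is locally bounded at the interior points of its domain [18].

(d) For $0<\alpha<1$ there is a positive random variable $T$ with $\mathbb E\,e^{-zT}=1/(1+z^\alpha)$ for $\operatorname{Re}z\ge0$. Its law is the Mittag-Leffler distribution [17].

(e) For $0<\tau<\pi$, the sums $F_l(\tau)=\sum_{m=1}^l\sin(m\tau)/m$ lie in $[0,2]$ and converge to $(\pi-\tau)/2$ [13].

(f) (Abel's inequality.) If $c_m\downarrow0$ and $0<\tau<\pi$, then $\big|\sum_{m>l}c_me^{im\tau}\big|\le\pi c_{l+1}/\tau$.

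All our upper bounds come from the next lemma.

**Lemma 2.1.** *Let $n\ge2$ and $\beta,\varepsilon,R>0$. Let $x_j,u_j\in\mathcal H$ and $\varphi_j\in\mathbb R$ for $1\le j\le n$, and put $a_{jk}=\langle u_j,x_k-x_j\rangle+\varphi_k-\varphi_j$. Suppose that, for $j<k$,*
$$\|x_j-x_k\|\ge\varepsilon,\quad a_{jk}\ge0,\quad a_{kj}\ge-\beta R^2,\quad\langle u_j-u_k,x_j-x_k\rangle\ge\beta\|x_j-x_k\|^2 .$$

(i) *If $\|u_j\|\le M$ for all $j$, then for all $\alpha,\eta\in(0,\frac12]$,*
$$\log n\le\frac{\tan(\pi\alpha/2)}{\alpha(1-\eta)^{3/2}}\,\frac{\sqrt2\,M}{\beta\varepsilon}+\frac2\alpha\log\frac{7R}{\eta\varepsilon}.$$

(ii) *If $\|u_j-u_k\|\le\omega(\|x_j-x_k\|)$ for $j\ne k$, where $\omega$ is a modulus, then*
$$\log n\le\frac{16}\beta\int_\varepsilon^{3R}\frac{\omega(r)}{r^2}\,dr+4\log\frac{14R}\varepsilon .$$

**Proof.** For $j<k$ we have $\beta\|x_j-x_k\|^2\le-a_{jk}-a_{kj}\le\beta R^2$. So all the distances $\|x_j-x_k\|$ lie in $[\varepsilon,R]$.

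*Step 1: periodization.* Define $n$-periodic functions by $(x,u,\varphi)(t)=(x_j,u_j,\varphi_j)$ for $t\in[j-1,j)$. Let $\hat x_m,\hat u_m$ be the Fourier coefficients of $x,u$ at the frequency $\xi_m=2\pi m/n$, taken in the complexification of $\mathcal H$. For $\tau>0$ put
$$D_x(\tau)=\frac1n\int_0^n\|x(t+\tau)-x(t)\|^2dt=2\sum_{m}(1-\cos\xi_m\tau)\|\hat x_m\|^2,$$
and define $D_u$ in the same way. Then $D_x\le R^2$, and $D_x\ge\varepsilon^2$ on $[1,n-1]$.

Consider $\langle u(t),x(t+\tau)-x(t)\rangle+\varphi(t+\tau)-\varphi(t)$ for $t\in[0,n)$. It is nonnegative if $t+\tau<n$, and is always at least $-\beta R^2$. Its mean is therefore at least $-\beta R^2\min\{1,\tau/n\}$. The terms in $\varphi$ have mean zero, so by Parseval's identity the mean equals
$$-\frac1{2n}\int_0^n\langle u(t+\tau)-u(t),x(t+\tau)-x(t)\rangle\,dt-\sum_m\sin(\xi_m\tau)\operatorname{Im}\langle\hat x_m,\hat u_m\rangle .$$
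Hence
$$\beta D_x(\tau)\le-2\sum_m\sin(\xi_m\tau)\operatorname{Im}\langle\hat x_m,\hat u_m\rangle+2\beta R^2\min\{1,\tau/n\}.\tag{2.1}$$

*Step 2: a differential inequality.* Fix $\alpha,\eta\in(0,\frac12]$, and put $\theta=\pi\alpha/2$ and $\kappa=(\tan\theta)/\alpha$. For $s\in\mathbb R$ take $\tau=e^sT$, with $T$ from Remark 2.1(d). Write $w=(|\xi_m|e^s)^\alpha$ and $\Delta=1+2w\cos\theta+w^2$. Then
$$c_m(s):=\mathbb E(1-\cos\xi_m\tau)=\frac{w\cos\theta+w^2}{\Delta}\le1,\qquad|\mathbb E\sin\xi_m\tau|=\frac{w\sin\theta}\Delta .$$
Differentiation gives
$$c_m'(s)=\frac{\alpha w(\cos\theta+2w+w^2\cos\theta)}{\Delta^2}\ge\frac{\alpha w\cos\theta}\Delta .$$
Thus $|\mathbb E\sin\xi_m\tau|\le\kappa c_m'(s)$. The derivatives $c_m'$ are uniformly bounded, so
$$X(s):=\mathbb E D_x(\tau)=2\sum_mc_m(s)\|\hat x_m\|^2,\qquad Y(s):=\mathbb E D_u(\tau)=2\sum_mc_m(s)\|\hat u_m\|^2$$
are nondecreasing $C^1$ functions. They are positive because $x$ and $u$ are not constant.

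Since $\min\{1,t\}\le2(1-e^{-t})$, we have $\mathbb E\min\{1,\tau/n\}\le2(e^s/n)^\alpha$. Taking expectations in (2.1) and applying the Cauchy–Schwarz inequality, we obtain
$$\beta X\le\kappa\sqrt{X'Y'}+4\beta R^2(e^s/n)^\alpha.\tag{2.2}$$

Put
$$s_0=\frac1\alpha\log\frac6\eta,\qquad s_1=\log n-\frac1\alpha\log\frac{8R^2}{\eta\varepsilon^2}.$$
Then $\log n\le s_1-s_0+\frac2\alpha\log\frac{7R}{\eta\varepsilon}$, so we may assume $s_0<s_1$. For $s\in[s_0,s_1]$, the last term of (2.2) is at most $\eta\beta\varepsilon^2/2$. Moreover,
$$\Pr(\tau<1)\le e\,\mathbb Ee^{-\tau}\le\frac\eta2,\qquad\Pr(\tau>n-1)\le2\,\mathbb E\min\{1,\tau/n\}\le\frac\eta2 .$$
Hence $X\ge(1-\eta)\varepsilon^2\ge\varepsilon^2/2$ on $[s_0,s_1]$, and there (2.2) yields $(1-\eta)\beta X\le\kappa\sqrt{X'Y'}$. Dividing by $X$ and integrating, we find
$$\log n\le\frac{\kappa\,W}{(1-\eta)\beta}+\frac2\alpha\log\frac{7R}{\eta\varepsilon},\qquad W:=\int_{s_0}^{s_1}\frac{\sqrt{X'Y'}}X\,ds.\tag{2.3}$$

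*Step 3: proof of* (i). Here $Y\le2\sum_m\|\hat u_m\|^2\le2M^2$. Therefore
$$W^2\le\int_{s_0}^{s_1}Y'\,ds\int_{s_0}^{s_1}\frac{X'}{X^2}\,ds\le\frac{2M^2}{(1-\eta)\varepsilon^2},$$
and (i) follows from (2.3).

*Step 4: proof of* (ii). Take $\alpha=\eta=\frac12$, so that $\kappa=2$. Put $r=\sqrt X$ and $\rho=\sqrt Y$. A modulus satisfies $\omega(t)^2\le\omega(r)^2(1+t^2/r^2)$ for all $t>0$. Averaging this inequality gives $\rho\le\sqrt2\,\omega(r)$. Also,
$$\frac{\sqrt{X'Y'}}X=\frac{2\sqrt{rr'\rho\rho'}}{r^2}\le\frac{\rho r'+r\rho'}{r^2}=\frac{2\rho r'}{r^2}+\Big(\frac\rho r\Big)' .$$
We have $r(s_0)\ge\varepsilon/\sqrt2$, $r(s_1)\le R$ and $\omega(r)/r\le2\int_r^{2r}\omega(t)t^{-2}dt$. Consequently
$$W\le2\sqrt2\int_{\varepsilon/\sqrt2}^{2R}\frac{\omega(t)}{t^2}\,dt\le4\int_\varepsilon^{3R}\frac{\omega(t)}{t^2}\,dt,$$
and (ii) follows from (2.3). □

The next lemma provides nearly extremal configurations. The use of the sums $F_l$ is borrowed from the study of triangular truncation, whose norm on $n\times n$ matrices grows like $\pi^{-1}\log n$ [2].

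**Lemma 2.2.** *For every integer $d\ge20$ there is an integer $n(d)\ge2$ with the following property. For each $n\ge n(d)$ there are a Euclidean space, a skew-symmetric operator $J$ on it, and points $z_1,\dots,z_n$ of equal norm such that*
$$\|z_j\|^2\le d,\qquad\|J\|\le\log n,\qquad\|Jz_j\|\le\frac{\sqrt2}\pi\Big(1+\frac6d\Big)\log n,\tag{2.4}$$
$$\tfrac12\le\tfrac12\|z_j-z_k\|^2<\langle Jz_j,z_k\rangle\le d\qquad(j<k).\tag{2.5}$$

**Proof.** Put
$$N=d^2n,\quad U=\log N,\quad\ell_m=\frac Ud+\log m,\quad p=\sqrt{\ell_N/2},\quad\sigma=\frac2\pi\,\frac{d+1}{d-3},\quad t_j=\frac j{dn}.$$
In $\mathbb C^N\times\mathbb R^n$, regarded as a real Euclidean space, let
$$z_j=\Big(\Big(\frac{p\,e^{imt_j}}{\sqrt m\,\ell_m}\Big)_{m=1}^N,\ \frac{e_j}{\sqrt2}\Big),$$
where $e_1,\dots,e_n$ is the standard basis. Let $J$ multiply the $m$th complex coordinate by $i\sigma\ell_m$ and vanish on $\mathbb R^n$.

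Comparison with an integral gives
$$\sum_{\nu<m\le N}\frac1{m\ell_m^2}\le\frac1{\ell_\nu}-\frac1{\ell_N}\qquad(1\le\nu\le N).\tag{2.6}$$
Hence
$$\|z_j\|^2\le\frac{d+1}2\Big(1+\frac1{\ell_1}\Big),\qquad\|J\|=\sigma\ell_N,\qquad\|Jz_j\|^2\le\tfrac12\sigma^2\ell_N(1+U).$$
For $d\ge20$ we have $\sigma(1+1/d)<1$ and $\sigma\sqrt{(1+1/d)/2}<\frac{\sqrt2}\pi(1+6/d)$. Since $U/\log n\to1$, (2.4) holds for large $n$.

Let $j<k$, $\tau=t_k-t_j\in[d/N,1/d]$ and $\nu=\lceil d/\tau\rceil\le N$. With the convention $1/\ell_{N+1}=0$, summation by parts gives
$$\langle Jz_j,z_k\rangle=\sigma p^2\sum_{m=1}^N\frac{\sin m\tau}{m\ell_m}=\sigma p^2\sum_{l=1}^N\Big(\frac1{\ell_l}-\frac1{\ell_{l+1}}\Big)F_l(\tau).$$
By Remark 2.1(e), this is at most $2\sigma p^2/\ell_1=\sigma(d+1)\le d$. For $l\ge\nu$, Remark 2.1(e) and (f) give
$$F_l(\tau)\ge\frac{\pi-\tau}2-\frac\pi{\nu\tau}\ge\frac\pi2\Big(1-\frac3d\Big).$$
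The terms with $l<\nu$ are nonnegative, so $\langle Jz_j,z_k\rangle\ge(1+1/d)\,p^2/\ell_\nu$.

On the other hand,
$$\tfrac12\|z_j-z_k\|^2=\frac12+p^2\sum_{m=1}^N\frac{1-\cos m\tau}{m\ell_m^2}.$$
Since $1-\cos t\le t$, the terms with $m\le\nu$ add up to at most $(d+1)/\ell_1^2$. By (2.6) and Remark 2.1(f), the other terms add up to at most $1/\ell_\nu-1/\ell_N+1/\ell_1^2$. As $p^2/\ell_N=\frac12$, we get
$$\tfrac12\|z_j-z_k\|^2\le\frac{p^2}{\ell_\nu}\Big(1+\frac{(d+2)\ell_N}{\ell_1^2}\Big).$$
Because $\ell_N/\ell_1^2\to0$ as $n\to\infty$, (2.5) holds for large $n$. □

## 3. The size of the set of regularized solutions

We work with the following assumptions on a bifunction $\psi$.

A1. $\psi(\cdot,y)$ is upper semicontinuous in the norm topology for each $y\in C$.

A2. $\psi(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.

A3. $\psi$ is strongly monotone with modulus $\beta>0$.

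Under A2, the limit $\psi'(x,y)=\lim_{t\downarrow0}\psi(x,x+t(y-x))/t$ exists in $[-\infty,\psi(x,y)]$. The *slope* $\mu_\psi(x)$ is the least Lipschitz constant of the convex function $\psi'(x,\cdot)$ on $C$. It is $+\infty$ if this function is not finite and Lipschitz.

A4. $\mu_\psi$ is bounded on compact subsets of $C$.

**Remark 3.1.** The slope $\mu_\psi(x)$ does not exceed any Lipschitz constant of $\psi(x,\cdot)$. Moreover, A4 holds whenever $\psi$ extends to a monotone bifunction satisfying A2 on an open convex set $O\supset C$. Indeed, $\psi(x,\cdot)$ is then continuous on $O$, and
$$\psi'(x,y)=\max\{\langle u,y-x\rangle:u\in\partial\psi(x,\cdot)(x)\}.$$
The operator $x\mapsto\partial\psi(x,\cdot)(x)$ is monotone with domain $O$, so Remark 2.1(c) applies. In particular, A2 and A3 imply A4 when $C=\mathcal H$.

We repeatedly use the following consequence of the definition of $\Gamma$:
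$$x\in\Gamma,\quad y\in C,\quad f(x,y)\le0\qquad\Longrightarrow\qquad g(x,y)\ge0.\tag{3.1}$$

Our first lemma makes weak upper semicontinuity unnecessary.

**Lemma 3.1.** *Let $f$ be pseudomonotone and satisfy* A1–A2, *and let $g$ satisfy* A1–A3. *Let $(x_\nu)$ be a bounded net in $C$ converging weakly to $x$. Suppose that, for each $y\in C$, the implication $f(x_\nu,y)\le0\Rightarrow g(x_\nu,y)\ge0$ holds eventually. Then $x_\nu\to x$ in norm.*

**Proof.** Suppose that $y\in C$ satisfies $f(x_\nu,y)\le0$ eventually. By A3, $\beta\|x_\nu-y\|^2\le-g(y,x_\nu)$ eventually. Since $g(y,\cdot)$ is weakly lower semicontinuous,
$$\beta\limsup_\nu\|x_\nu-y\|^2\le-g(y,x).\tag{3.2}$$
If $x\in S(f,C)$, pseudomonotonicity allows us to take $y=x$, and we are done.

Otherwise choose $z\in C$ with $f(x,z)<0$, and put $y_t=x+t(z-x)$. By A1, $f(y_t,z)<0$ for small $t>0$. Convexity gives $0\le tf(y_t,z)+(1-t)f(y_t,x)$, so $f(y_t,x)>0$. By weak lower semicontinuity, $f(y_t,x_\nu)>0$ eventually, and then $f(x_\nu,y_t)\le0$. Thus (3.2) holds with $y=y_t$.

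Convexity also gives $-g(y_t,x)\le\frac t{1-t}g(y_t,z)$, and $g(y_t,z)$ is bounded above for small $t$ by A1. Letting $t\downarrow0$ proves the claim. □

We now obtain regularized solutions by finite-dimensional approximation, as in [7].

**Theorem 3.1.** *Let $f$ be pseudomonotone and satisfy* A1–A2, *and let $g$ satisfy* A1–A3. *If $S(f,C)\ne\emptyset$, then $S(f_\lambda,C)\ne\emptyset$ for every $\lambda>0$, and $\Gamma$ is relatively compact in norm.*

**Proof.** Fix $\bar x\in S(f,C)$, so that $f(x,\bar x)\le0$ for all $x\in C$. Every $x$ with $f_\lambda(x,\bar x)\ge0$ for some $\lambda>0$ belongs to $B=\{x\in C:g(x,\bar x)\ge0\}$. On $B$ we have $\beta\|x-\bar x\|^2\le-g(\bar x,x)$. Since $g(\bar x,\cdot)$ has a continuous affine minorant, $B$ is bounded.

Fix $\lambda>0$. For each finite set $F\subset C$ containing $\bar x$, Remark 2.1(a) provides a point $x_F\in S(f_\lambda,\operatorname{conv}F)$, and $x_F\in B$. Order the sets $F$ by inclusion. A subnet of $(x_F)$ converges weakly to some $x\in C$. For each $y\in C$ we have $f_\lambda(x_F,y)\ge0$ eventually. By Lemma 3.1 the subnet converges in norm, and A1 gives $x\in S(f_\lambda,C)$.

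Finally, $\Gamma\subset B$, so every sequence in $\Gamma$ has a weakly convergent subsequence. By (3.1) and Lemma 3.1, this subsequence converges in norm. □

To apply Lemma 2.1 we need an ordering of the regularized solutions. The first half of the following proof is the standard KKM argument for pseudomonotone bifunctions; compare [4].

**Lemma 3.2.** *Let $f$ be pseudomonotone and satisfy* A2, *and let $g$ satisfy* A2–A3. *Every finite subset of $\Gamma$ can be listed as $x_1,\dots,x_n$ so that $f(x_j,x_k)\le0$ for $j<k$.*

**Proof.** Let $a_1,\dots,a_n\in\Gamma$ be distinct, and consider the closed sets
$$F_j=\{z\in\operatorname{conv}\{a_1,\dots,a_n\}:f(a_j,z)\le0\}.$$
If $z\in\operatorname{conv}\{a_j:j\in I\}$, then $0=f(z,z)\le\max_{j\in I}f(z,a_j)$. By pseudomonotonicity, $z\in F_j$ for some $j\in I$. Remark 2.1(b) now gives a convex combination $z=\sum_jt_ja_j$ that lies in every $F_j$. By (3.1), A2 and A3,
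$$0\le\sum_jt_jg(a_j,z)\le\sum_{j,k}t_jt_kg(a_j,a_k)\le-\frac\beta2\sum_{j,k}t_jt_k\|a_j-a_k\|^2 .$$
So $z$ is one of the points $a_j$. Call it $x_n$ and repeat the argument with the remaining points. □

The next estimate involves neither $f$ nor the dimension, and it needs no continuity in the first variable.

**Theorem 3.2.** *Let $f$ be pseudomonotone and satisfy* A2, *and let $g$ satisfy* A2–A3. *Let $\emptyset\ne A\subset\Gamma$, and suppose that $\mu_g\le M<\infty$ on $A$. If $Q:=M/(\beta\varepsilon)\ge8$, then*
$$\log P(A,\varepsilon)\le\frac\pi{\sqrt2}\,Q+c_0\,Q^{1/3}\log Q,$$
*where $c_0$ is an absolute constant.*

**Proof.** Fix $x\in A$. The set $L=\{y\in C:f(x,y)\le0\}$ is closed and convex and contains $x$. By (3.1), $g'(x,\cdot)\ge0$ on $L$. The function
$$h(y)=\inf_{z\in C}\{g'(x,z)+M\|y-z\|\}$$
is a convex $M$-Lipschitz extension of $g'(x,\cdot)$ to $\mathcal H$, and $x$ minimizes it on $L$. The optimality condition for this problem gives $u(x)\in\partial h(x)$ such that
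$$\|u(x)\|\le M,\qquad\langle u(x),y-x\rangle\ge0\ \ (y\in L),\qquad\langle u(x),y-x\rangle\le g(x,y)\ \ (y\in C).$$

Take $n\ge2$ points of $A$ at mutual distances at least $\varepsilon$, listed as in Lemma 3.2. Put $u_j=u(x_j)$ and $\varphi_j=0$. For $j<k$ we have $a_{jk}\ge0$ and, by A3,
$$\beta\|x_j-x_k\|^2\le\langle u_j-u_k,x_j-x_k\rangle\le-a_{kj}\le M\|x_j-x_k\| .$$
Thus $\|x_j-x_k\|\le M/\beta$ and $a_{kj}\ge-M^2/\beta$.

Apply Lemma 2.1(i) with $R=M/\beta$, $\alpha=Q^{-1/3}$ and $\eta=1/Q$. Since $\tan(\pi\alpha/2)/\alpha=\pi/2+O(\alpha^2)$, we obtain
$$\log n\le\frac\pi{\sqrt2}Q\big(1+O(Q^{-2/3})\big)+2Q^{1/3}\log(7Q^2).\qquad\square$$

We can now state the main result. The equivalence of its first two assertions contains Theorems 3.3 and 3.5 of [16].

**Theorem 3.3.** *Let $f$ be pseudomonotone and satisfy* A1–A2, *and let $g$ satisfy* A1–A3. *Let $x^k\in S(f_{\lambda_k},C)$, where $\lambda_k>0$ and $\lambda_k\to0$. The following are equivalent:*

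(i) *$\{x^k\}$ is bounded;*

(ii) *$S(f,C)\ne\emptyset$;*

(iii) *$\{x^k\}$ converges in norm to a point of $S(f,C)$;*

(iv) *$\Gamma$ is relatively compact in norm.*

*If $g$ also satisfies* A4, *in particular if $C=\mathcal H$, they are equivalent to*

(v) *$\log P(\Gamma,\varepsilon)=O(1/\varepsilon)$ as $\varepsilon\to0$.*

*When* A4 *and these assertions hold, $M=\sup_\Gamma\mu_g$ is finite and*
$$\limsup_{\varepsilon\to0}\ \varepsilon\log P(\Gamma,\varepsilon)\le\frac\pi{\sqrt2}\,\frac M\beta.\tag{3.3}$$

**Proof.** Theorem 3.1 gives (ii)⇒(iv). The implications (iv)⇒(i) and (iii)⇒(ii) are clear.

Assume (i). By (3.1) and Lemma 3.1, every subsequence of $\{x^k\}$ has a further subsequence converging in norm, say to $x$. Along it, $g(x^k,y)$ is bounded above for each $y\in C$, by A1. Hence
$$0\le\limsup\,[f(x^k,y)+\lambda_kg(x^k,y)]\le f(x,y),$$
and $x\in S(f,C)$. If $y\in S(f,C)$, then $f(x^k,y)\le0$, so $g(x^k,y)\ge0$ and therefore $g(x,y)\ge0$. Two such limits $x,x'$ thus satisfy $g(x,x')+g(x',x)\ge0$, and A3 forces $x=x'$. This proves (iii).

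Under A4, assertion (iv) gives $M<\infty$. Theorem 3.2 then yields (3.3), and hence (v). Conversely, (v) makes $\Gamma$ totally bounded, which is (iv). □

### 3.1. Regularizers with a modulus of continuity

We turn to regularizers of the form proposed in [16, Remark 3.2].

A5. $g(x,y)=\langle\beta x+V(x),y-x\rangle+\varphi(y)-\varphi(x)$, where $\beta>0$, the function $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, and $V:C\to\mathcal H$ is monotone. Moreover, $\|V(x)-V(y)\|\le\omega(\|x-y\|)$ for $x\neq y$, where $\omega$ is a modulus.

Note that A5 implies A2 and A3.

**Theorem 3.4.** *Let $f$ be pseudomonotone and satisfy* A2, *and let $g$ satisfy* A5. *Suppose that $S(f,C)$ and $\Gamma$ are nonempty. Then $g\ge-\beta R^2$ on $\Gamma\times\Gamma$ for some $R>0$. For every such $R$ and all $0<\varepsilon\le R$,*
$$\log P(\Gamma,\varepsilon)\le\frac{16}\beta\int_\varepsilon^{3R}\frac{\omega(r)}{r^2}\,dr+20\log\frac{14R}\varepsilon .$$
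*In particular, if $\omega(r)/r\to\infty$ as $r\to0$, then*
$$\limsup_{\varepsilon\to0}\frac{\log P(\Gamma,\varepsilon)}{I_\omega(\varepsilon)}\le\frac{16}\beta.\tag{3.4}$$

**Proof.** Let $\bar x\in S(f,C)$. The first paragraph of the proof of Theorem 3.1 does not use A1. It shows that $\Gamma$ is bounded and that $g(\cdot,\bar x)\ge0$ on $\Gamma$. Hence $V$ is bounded on $\Gamma$, and $\varphi$ is bounded above there. Since $\varphi$ has a continuous affine minorant, it is also bounded below on $\Gamma$. So $R$ exists.

List any $n\ge2$ points of $\Gamma$ at mutual distances at least $\varepsilon$ as in Lemma 3.2. Put $u_j=\beta x_j+V(x_j)$ and $\varphi_j=\varphi(x_j)$. Then $a_{jk}=g(x_j,x_k)$, which is nonnegative for $j<k$ by (3.1). Lemma 2.1(ii), with the modulus $\beta r+\omega(r)$, gives the first estimate. If $\omega(r)/r\to\infty$, then $\log(1/\varepsilon)=o(I_\omega(\varepsilon))$, and (3.4) follows. □

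### 3.2. Sharpness of the bounds

Our examples are convex minimization problems:
$$f(x,y)=\Phi(y)-\Phi(x),\qquad\Phi\text{ convex and Lipschitz on }\mathcal H,\qquad\operatorname{argmin}_C\Phi\ne\emptyset.\tag{3.5}$$
Such an $f$ is monotone and satisfies all the assumptions imposed on $f$ in [16]. Convex functions with badly behaved Tikhonov paths have been constructed before; see [6]. An elementary construction is enough for our purpose.

**Lemma 3.3.** *Let $\{x_k\}\subset C$ and $\{u_k\}\subset\mathcal H$ be bounded sequences, and let $x_\infty\in C$. Suppose that, for every $k\in\mathbb N$,*
$$\langle u_k,y-x_k\rangle\le g(x_k,y)\quad(y\in C),\qquad\delta_k:=\inf_{k<l\le\infty}\langle u_k,x_l-x_k\rangle>0 .$$
*Then there are $f$ of the form* (3.5) *and $\lambda_k\downarrow0$ such that $x_\infty\in S(f,C)$ and $x_k\in S(f_{\lambda_k},C)$ for all $k$.*

**Proof.** Let $b$ bound all the numbers $|\langle u_k,x_l-x_k\rangle|$, including those with $l=\infty$. Put $\lambda_1=1$ and $\lambda_{k+1}=\lambda_k\delta_k/(2b)\le\lambda_k/2$. Define
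$$\Phi(y)=\max\Big\{0,\ \sup_k\lambda_k\big(\delta_k-\langle u_k,y-x_k\rangle\big)\Big\}.$$
This function is convex and Lipschitz, and $\Phi(x_\infty)=0=\min\Phi$.

At $y=x_l$, the terms with $k<l$ are nonpositive, and those with $k>l$ are at most $2b\lambda_{l+1}=\lambda_l\delta_l$. Hence $\Phi(x_l)=\lambda_l\delta_l$. For $y\in C$ it follows that
$$\Phi(y)-\Phi(x_l)\ge-\lambda_l\langle u_l,y-x_l\rangle\ge-\lambda_lg(x_l,y).\qquad\square$$

We show first that the constant in (3.3) is optimal.

**Theorem 3.5.** *Let $0<c<\pi/\sqrt2$ and $C=\mathcal H=\ell^2$. There are $f$ of the form* (3.5) *and $g$ satisfying* A1–A4 *with $\beta=1$ such that $M=\sup_\Gamma\mu_g\in(0,\infty)$ and*
$$\liminf_{\varepsilon\to0}\ \varepsilon\log P(\Gamma,\varepsilon)\ge c\,M/\beta .$$
*Moreover, $g$ satisfies* (1.1) *and is weakly upper semicontinuous in its first variable.*

**Proof.** *The points.* Fix an integer $d\ge20$. Put $\gamma=\frac{\sqrt2}\pi(1+6/d)$ and $\varepsilon_K=1/(\gamma K)$. Choose $K_0$ so large that $\lfloor e^{K_0}\rfloor\ge n(d)$ and $2d^2\sum_{K\ge K_0}\varepsilon_K^2\le1/d$. For $K\ge K_0$, let $E_K$, $J_K$ and $z^K_j$ be the space, the operator and the points of Lemma 2.2 with $n=\lfloor e^K\rfloor$.

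Identify $\mathcal H$ with the Hilbert sum $\mathbb Re_0\oplus\bigoplus_KE_K$, where $\|e_0\|=1$. Let $t_{K_0}=1/d$ and $t_{K+1}=t_K+2d^2\varepsilon_K^2$, so that $t_K\uparrow t_\infty\le2/d$. The $K$th *group* consists of the points $t_Ke_0+\varepsilon_Kz_j^K$. List all these points by increasing $K$ and then by increasing $j$, and put $x_\infty=t_\infty e_0$.

Let $D$ be the convex hull of these points and $x_\infty$. On the algebraic direct sum, define a linear map $V$ by $Ve_0=0$ and $V=J_K$ on $E_K$. It is skew-symmetric, and $\|Vp\|\le1$ for $p\in D$ by (2.4).

Let $x$ belong to the $K$th group. If $x'$ is a later point of the same group, then $\langle x+Vx,x'-x\rangle>0$, by (2.5) and the equality of the norms $\|z_j^K\|$. If $x'$ belongs to a later group or equals $x_\infty$, then
$$\langle x+Vx,x'-x\rangle\ge t_K(t_{K+1}-t_K)-d\varepsilon_K^2\ge d\varepsilon_K^2 .$$

*The regularizer.* We represent $V$ by a skew-symmetric saddle function, an idea due to Krauss [15]. For $x,y\in\mathcal H$ put
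$$h(x,y)=\sup_{p\in D}\inf_{q\in D}\big\{\langle Vp,q\rangle+\|y-q\|-\|x-p\|\big\},$$
$$g(x,y)=\langle x,y-x\rangle+\tfrac12\big(h(x,y)-h(y,x)\big).$$
Since $D$ is bounded and convex, $h$ is finite, concave in $x$, convex in $y$, and $1$-Lipschitz in each variable. So $g(\cdot,y)$ is concave and continuous, hence weakly upper semicontinuous. The function $g(x,\cdot)$ is convex and $(1+\|x\|)$-Lipschitz, and $g(x,y)+g(y,x)=-\|x-y\|^2$. Thus A1–A4 and (1.1) hold.

By skew-symmetry of $V$, the number $-h(y,x)$ is obtained from $h(x,y)$ by interchanging the supremum and the infimum. Hence $-h(y,x)\ge h(x,y)$. For $x\in D$, the choice $p=x$ and the bound $\|Vx\|\le1$ give $h(x,y)\ge\langle Vx,y\rangle=\langle Vx,y-x\rangle$. Therefore
$$g(x,y)\ge\langle x+Vx,y-x\rangle\qquad(x\in D,\ y\in\mathcal H).\tag{3.6}$$

*The estimate.* Lemma 3.3, with $u_k=x_k+Vx_k$, provides $f$ such that $\Gamma$ contains every group and $x_\infty\in S(f,C)$. Thus $P(\Gamma,\varepsilon_K)\ge\lfloor e^K\rfloor$. Since $\varepsilon_{K+1}/\varepsilon_K\to1$,
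$$\liminf_{\varepsilon\to0}\varepsilon\log P(\Gamma,\varepsilon)\ge1/\gamma .$$
In particular $M>0$, by (3.3). For $x\in\Gamma$, (3.1) and (3.6) give
$$0\le g(x,x_\infty)=-\|x-x_\infty\|^2-g(x_\infty,x)\le\langle x,x_\infty-x\rangle .$$
Hence $\|x\|\le\|x_\infty\|\le2/d$, and $M\le1+2/d$. It remains to choose $d$ so large that $1/\gamma\ge c(1+2/d)$. □

Next we show that the order in (3.4) is attained for every non-Lipschitz modulus.

**Theorem 3.6.** *Let $\beta>0$, and let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\to0$. There are an unbounded closed convex set $C$ in a separable Hilbert space, $f$ of the form* (3.5), *and $g$ satisfying* A5 *with $\varphi=0$, such that*
$$\liminf_{\varepsilon\to0}\frac{\log P(\Gamma,\varepsilon)}{I_\omega(\varepsilon)}\ge\frac{10^{-5}}\beta .$$
*Moreover, $g$ satisfies* (1.1) *and is weakly upper semicontinuous in its first variable.*

**Proof.** *The regularizer.* Put $r_k=20^{-k}$ and $n_0=n(20)$. For $K\ge1$ and $K<k\le2K$ define
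$$w_{K,k}=\omega(r_k)-\omega(r_{k+1})\quad(k<2K),\qquad w_{K,2K}=\omega(r_{2K}),\qquad\Lambda_{K,k}=\frac{w_{K,k}}{20\beta r_k}.$$
If $n=\lfloor e^{\Lambda_{K,k}}\rfloor\ge n_0$, take the space $E_{K,k}$, the operator $J_{K,k}$ and the ordered set $Z_{K,k}$ of $n$ points from Lemma 2.2 with $d=20$. Otherwise put $E_{K,k}=Z_{K,k}=\{0\}$ and $J_{K,k}=0$. In both cases,
$$\|J_{K,k}\|\le\Lambda_{K,k},\qquad\log|Z_{K,k}|\ge\Lambda_{K,k}-\log(2n_0).$$

In $\mathcal H=\mathbb Re_0\oplus\bigoplus_{K,k}E_{K,k}$ consider the unbounded closed convex set
$$C=\Big\{x:\ \sum_K\max_k\frac{\|x_{K,k}\|}{r_k}\le\sqrt{20}\Big\}.$$
Let $V$ act as $0$ on $e_0$ and as $2\beta J_{K,k}$ on the component $x_{K,k}$. Its norm on that component is at most $w_{K,k}/(10r_k)$.

Let $x,y\in C$ and $r=\|x-y\|>0$. On the components with $r_k\ge r$, the norm of $V$ is at most $\omega(r)/(10r)$. So these components contribute at most $\omega(r)/10$ to $\|Vx-Vy\|$. For each $K$, the numbers $w_{K,k}$ with $r_k<r$ add up to at most $\omega(r)$. So the remaining components contribute at most $2\sqrt{20}\,\omega(r)/10$. Altogether $\|Vx-Vy\|\le\omega(r)$. The choice $y=0$ also shows that $V$ maps $C$ into $\mathcal H$.

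Since $V$ is skew-symmetric, the bifunction
$$g(x,y)=\langle\beta x+Vx,y-x\rangle=\beta\langle x,y-x\rangle-\langle x,Vy\rangle$$
satisfies A5 and (1.1) and is weakly upper semicontinuous in $x$.

*The points.* Put $t_1=1$, $t_{K+1}=t_K+r_K^2$ and $x_\infty=(\lim_Kt_K)e_0$. The $K$th group consists of the points
$$t_Ke_0+\sum_{k=K+1}^{2K}r_kz^k\in C,\qquad z^k\in Z_{K,k},$$
in lexicographic order. Their mutual distances are at least $r_{2K}$.

Suppose that $x$ precedes $x'$ in this group and that they first differ at the level $k$. A level $l$ with entries $z,z'$ contributes
$$\beta r_l^2\big(2\langle J_{K,l}z,z'\rangle-\tfrac12\|z-z'\|^2\big)$$
to $g(x,x')$. By (2.5), this exceeds $\beta r_k^2/2$ for $l=k$ and is at least $-60\beta r_l^2$ for $l>k$. Hence
$$g(x,x')\ge\beta r_k^2\Big(\frac12-\frac{60}{399}\Big)>0.$$
If instead $x'$ belongs to a later group or equals $x_\infty$, then $g(x,x')\ge\beta r_K^2(1-20/399)$. Lemma 3.3 therefore provides $f$ such that $\Gamma$ contains every group.

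*The estimate.* Put $A_K=\sum_{k=K+1}^{2K}\omega(r_k)/r_k$. Since $\omega(r_k)=\sum_{l=k}^{2K}w_{K,l}$, we have $A_K\le2\sum_lw_{K,l}/r_l$. So, for $r_{2K+2}<\varepsilon\le r_{2K}$,
$$\log P(\Gamma,\varepsilon)\ge\frac{A_K}{40\beta}-K\log(2n_0).$$
The numbers $\omega(r_k)/r_k$ are nondecreasing, tend to infinity, and grow by a factor of at most $20$ at each step. Hence $A_K/K\to\infty$, and
$$I_\omega(\varepsilon)\le(\log20)\sum_{k=1}^{2K+2}\frac{\omega(r_k)}{r_k}\le3\,(2+20+400)A_K=1266\,A_K .$$
As $40\cdot1266<10^5$, the theorem follows. □

**Example 3.1.** Theorems 3.4 and 3.6 give the following worst-case orders for solvable problems under A5.

| $\omega(r)$ near $0$ | Order of $\log P(\Gamma,\varepsilon)$ |
|---|---|
| $r^\gamma$ with $0\le\gamma<1$ | $\varepsilon^{-(1-\gamma)}$ |
| $r\log(1/r)$ | $\log^2(1/\varepsilon)$ |

**Remark 3.2.** Fix $\beta$ and a modulus $\omega$. The set $\Gamma$ has finite upper box dimension for all the problems covered by Theorem 3.4 if and only if $\omega(r)=O(r)$ as $r\to0$. Sufficiency follows from Theorem 3.4. If $\omega(r)/r$ is unbounded, it tends to infinity by monotonicity, and Theorem 3.6 gives a set $\Gamma$ of infinite upper box dimension.

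## 4. Conclusion

For pseudomonotone problems under the assumptions of Theorem 3.3, boundedness of a regularized sequence is equivalent to solvability, to strong convergence, and to relative compactness of the set of all regularized solutions. If the slopes of the regularizer are bounded on compact sets, these conditions are also equivalent to an entropy bound of order $1/\varepsilon$, and the optimal constant in this bound is $\pi M/(\sqrt2\,\beta)$. Under A5 with a non-Lipschitz modulus, the worst-case entropy has order $I_\omega(\varepsilon)/\beta$. We have not determined the optimal constant in this last estimate.

## References

[1] B. Alleche, V.D. Rădulescu, M. Sebaoui, The Tikhonov regularization for equilibrium problems and applications to quasi-hemivariational inequalities, Optimization Letters 9 (2015) 483–503.

[2] J.R. Angelos, C.C. Cowen, S.K. Narayan, Triangular truncation and finding the norm of a Hadamard multiplier, Linear Algebra and its Applications 170 (1992) 117–135.

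[3] L.Q. Anh, T.Q. Duy, L.D. Muu, T.V. Tri, The Tikhonov regularization for vector equilibrium problems, Computational Optimization and Applications 78 (2021) 769–792.

[4] M. Bianchi, S. Schaible, Generalized monotone bifunctions and equilibrium problems, Journal of Optimization Theory and Applications 90 (1996) 31–43.

[5] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, The Mathematics Student 63 (1994) 123–145.

[6] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Mathematical Programming 195 (2022) 553–603.

[7] H. Brézis, L. Nirenberg, G. Stampacchia, A remark on Ky Fan's minimax principle, Bollettino dell'Unione Matematica Italiana 6 (1972) 293–300.

[8] B.V. Dinh, P.G. Hung, L.D. Muu, Bilevel optimization as a regularization approach to pseudomonotone equilibrium problems, Numerical Functional Analysis and Optimization 35 (2014) 539–563.

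[9] K. Fan, A minimax inequality and applications, in: O. Shisha (Ed.), Inequalities III, Academic Press, 1972, pp. 103–113.

[10] M. Feischl, Inf-sup stability implies quasi-orthogonality, Mathematics of Computation 91 (2022) 2059–2094.

[11] M. Feischl, D. Niederkofler, Quasi-orthogonality is a geometric property, arXiv:2611.25919, 2026.

[12] T. Gantumur, Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods, arXiv:2609.16265, 2026.

[13] T.H. Gronwall, Über die Gibbssche Erscheinung und die trigonometrischen Summen $\sin x+\frac12\sin2x+\dots+\frac1n\sin nx$, Mathematische Annalen 72 (1912) 228–243.

[14] P.G. Hung, L.D. Muu, The Tikhonov regularization extended to equilibrium problems involving pseudomonotone bifunctions, Nonlinear Analysis 74 (2011) 6121–6129.

[15] E. Krauss, A representation of maximal monotone operators by saddle functions, Revue Roumaine de Mathématiques Pures et Appliquées 30 (1985) 823–837.

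[16] P.R. Oliveira, P.S.M. Santos, A.N. Silva, A Tikhonov-type regularization for equilibrium problems in Hilbert spaces, Journal of Mathematical Analysis and Applications 401 (2013) 336–342.

[17] R.N. Pillai, On Mittag-Leffler functions and related distributions, Annals of the Institute of Statistical Mathematics 42 (1990) 157–161.

[18] R.T. Rockafellar, Local boundedness of nonlinear, monotone operators, Michigan Mathematical Journal 16 (1969) 397–407.
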